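# ON THE NUMBER OF SUMMANDS IN A SUM OF CLOSED CONVEX SETS IN GENERAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, every finite sum of closed convex sets is a difference of two such sets. It is shown that in every infinite dimensional Banach space, and for every $k$, some sum of $k+1$ closed convex sets is not a sum of $k$ closed sets, and some sum of $k+1$ closed convex cones is not a sum of $k$ closed convex sets. Every non reflexive Banach space has $k+1$ equivalent norms whose closed unit balls add up to a set which is not a sum of $k$ Borel sets, convex or not.

**Keywords** Sum of convex sets, Infimal convolution, Reflexivity, Borel set, Borsuk–Ulam theorem

**2020 MR Subject Classification** 46B10, 52A07, 54H05

## §1. Introduction

Throughout the paper $E$ is a real Banach space. Summands are nonempty, and sums of sets are algebraic: no closure is taken. From the duality theorem of Attouch and Brezis [2], Zhou deduced the following criterion.

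**Theorem 1.1.**$^{[17]}$ *Let $A$ and $B$ be closed convex subsets of a reflexive space. Then $A-B$ is closed if $A$ is bounded, or if $A$ is finite dimensional and the asymptotic cones of $A$ and $B$ meet in a linear subspace.*

Criteria of this kind (see also [1, 4]) deal with two sets. As long as they apply, they can be iterated. When they fail, $A-B$ may be a convex set of a new kind, and one may wonder whether a third summand produces anything newer still. Is a sum of three closed convex sets always a difference of two? More generally, *is a sum of $k+1$ closed convex sets always a sum of $k$ of them?*

The case $k=1$ is classical. Non closed sums occur as soon as $\dim E\ge2$, and non closed sums of bounded closed convex sets occur exactly when $E$ is not reflexive (see [8] for references and further examples). In particular, the remark in [17] that Theorem 1.1 extends to all Banach spaces can only apply to its second condition.

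For $k\ge2$ we have not found the question in the literature. The closest result known to us is positive: in a Hilbert space, a finite sum of closed *linear subspaces* is a sum of two. This belongs to the theory of operator ranges of Dixmier [5] and Fillmore and Williams [7]; see also [6] and Remark 6.1.

We answer the question in every Banach space. In finite dimension the answer is elementary.

**Theorem 1.2.** *Let $\dim E<\infty$.*

(1) *A non closed convex set $C$ is a finite sum of closed convex sets if and only if $C$ is an $F_\sigma$ set and $C+\mathbb Rv=C$ for some $v\ne0$. It is then the sum of a closed convex set and a line.*

(2) *Every infimal convolution of finitely many proper lower semi-continuous convex functions is an infimal convolution of two such functions.*

Our main result is that in infinite dimension no number of summands is enough, even if the new summands are not required to be convex.

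**Theorem 1.3.** *Let $k\ge1$.*

(1) *If $\dim E=\infty$, there are $k+1$ closed convex subsets of $E$ whose sum is not a sum of $k$ closed sets.*

(2) *If $E$ is not reflexive, there are $k+1$ equivalent norms on $E$, as close as we wish to the given one, such that the sum of their closed unit balls is not a sum of $k$ Borel sets.*

Neither conclusion of (2), boundedness or "Borel", is possible in a reflexive space. Indeed, by weak compactness, a finite sum of closed convex sets is then an $F_\sigma$ set, and it is closed if the summands are bounded.

The next theorem shows that the Hilbert space result on subspaces does not extend to cones.

**Theorem 1.4.** *Let $\dim E=\infty$ and $k\ge1$. There are $k+1$ closed convex cones in $E$ whose sum $C$ is not a sum of $k$ closed convex sets. Moreover, the indicator function of $C$ is not an infimal convolution of $k$ proper lower semi-continuous convex functions.*

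The proofs borrow three known ideas. For Theorem 1.3 we use the indecomposability of pyramids (cf. [15, §3.2]), and a coding of trees by convex sets in the spirit of Kaufman's work [10] on norm attaining functionals. For Theorem 1.4 we use the Borsuk graphs of Erdős and Hajnal (see [12]).

After some preliminaries in §2, Theorems 1.2, 1.3 and 1.4 are proved in §3, §4 and §5. In §6 we deduce characterizations of finite dimension and of reflexivity, and we treat sums of subspaces of James' space.

## §2. Preliminaries

We write l.s.c. for lower semi-continuous, $D(\Phi)=\{\Phi<+\infty\}$, and $\delta_A$ for the function equal to $0$ on $A$ and to $+\infty$ elsewhere. The infimal convolution
$$(\Phi_1\Box\cdots\Box\Phi_k)(x)=\inf\Big\{\sum_l\Phi_l(x_l);\ \sum_lx_l=x\Big\}$$
may take the value $-\infty$. Its domain is $\sum_lD(\Phi_l)$, and $\delta_{A_1}\Box\cdots\Box\delta_{A_k}=\delta_{A_1+\cdots+A_k}$.

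The asymptotic cone $\mathrm{ca}A$ of a closed convex set $A$ consists of the vectors $v$ with $A+\mathbb R_+v=A$. It contains every limit of a sequence $\lambda_na_n$ with $a_n\in A$, $\lambda_n\ge0$ and $\lambda_n\to0$. If $\Phi$ is proper, l.s.c. and convex, the limit
$$\Phi^\infty(v)=\lim_{t\to+\infty}\Phi(x+tv)/t\in\,]-\infty,+\infty]$$
does not depend on $x\in D(\Phi)$, and $\Phi(x+tv)\le\Phi(x)+t\Phi^\infty(v)$ for $t>0$ (see [14, §8]).

We shall use three classical facts.

(F1) Every infinite dimensional Banach space contains a normalized basic sequence. Its coordinate functionals are uniformly bounded and separate the points of its closed span.

(F2) Every non reflexive Banach space contains a bounded basic sequence $(z_n)$ such that $f(z_n)=1$ for all $n$, for some continuous linear functional $f$ (Singer [16], Pełczyński [13]).

(F3) If $k$ closed sets cover the Euclidean sphere $S^{k-1}$, one of them contains two antipodal points (Lusternik–Schnirelmann–Borsuk, see [12, §2.1]).

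A *tree* is a set of finite sequences of natural numbers which is stable under taking initial segments. The trees form a closed subset $\mathcal T$ of the Cantor space $2^{\mathbb N^{<\mathbb N}}$. The length of a finite sequence $s$ is $|s|$, and $s^\frown n$ is $s$ followed by $n$. The set of *branches* of $T\in\mathcal T$ is
$$[T]=\{\alpha\in\mathbb N^{\mathbb N};\ \alpha|n\in T\text{ for all }n\}.$$

## §3. Proof of Theorem 1.2

Let $\Phi_1,\dots,\Phi_k$ be proper l.s.c. convex functions and $h=\Phi_1\Box\cdots\Box\Phi_k$. We proceed in three steps.

**Step 1.** We show that either $h$ is proper and l.s.c., or there are $v\neq0$ and $c\in\mathbb R$ such that
$$h(x+tv)=h(x)+ct\qquad(x\in E,\ t\in\mathbb R).\tag{3.1}$$
Consider the closed convex sets
$$L_R=\Big\{(x_l)\in E^k;\ \Big\|\sum_l x_l\Big\|\le R,\ \sum_l\Phi_l(x_l)\le R\Big\}.$$
If they are all compact, the infimum defining $h$ is attained on $D(h)$, and $h$ is proper and l.s.c.

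Otherwise some $L_R$ contains a half-line, with direction $(v_l)\ne0$. Then $\sum v_l=0$, and the numbers $c_l=\Phi_l^\infty(v_l)$ satisfy $\sum c_l\le0$, so they are finite. We may assume $v_1\ne0$, and we put $v=v_1$, $c=c_1$. For $t>0$, moving the first summand along $v_1$ gives $h(x+tv)\le h(x)+ct$. Moving the other summands along $v_2,\dots,v_k$ gives $h(x-tv)\le h(x)-ct$. These two inequalities imply (3.1).

**Step 2.** In the first case $h=h\Box\delta_{\{0\}}$. In the second case write $E=H\oplus\mathbb Rv$ and set, for $y\in H$ and $t\in\mathbb R$,
$$\Phi(y+tv)=ct+\inf\Big\{\sum_l\Phi_l(x_l);\ \sum_lx_l=y,\ \sum_l\|x_l\|\le t\Big\}.$$
The function $\Phi$ is convex. By compactness it is l.s.c. and never $-\infty$. It is proper because $D(h)$ meets $H$. Let $\Psi(tv)=ct$, and $\Psi=+\infty$ off $\mathbb Rv$. Then
$$(\Phi\Box\Psi)(y+tv)=h(y)+ct=h(y+tv),$$
which proves (2).

If the $\Phi_l$ are indicator functions, then $c=0$ and $\Phi$ is an indicator function. Hence a non closed finite sum of closed convex sets has the form $A+\mathbb Rv$ with $A$ closed and convex. Such a set is $\sigma$-compact and invariant under $\mathbb Rv$.

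**Step 3.** Conversely, let $C=C+\mathbb Rv$ be convex and $F_\sigma$, and let $E=H\oplus\mathbb Rv$. Write $C\cap H=\bigcup_{n\ge1}K_n$ with $K_n$ nonempty, compact and convex. Put $r_n=n\max_{y\in K_n}(1+\|y\|)$, and let $A$ be the closed convex hull of $\bigcup_n(K_n+r_nv)$. Clearly $C\subset A+\mathbb Rv$.

A point $y+tv$ of $A$ is a limit, as $j\to\infty$, of convex combinations $\sum_n\lambda_n^j(y_n^j+r_nv)$ with $y_n^j\in K_n$. The sums $\sum_n\lambda_n^jr_n$ are bounded by some $M$, so
$$\sum_{n\ge N}\lambda_n^j(1+\|y^j_n\|)\le M/N.$$
A diagonal argument gives $y=\sum_n\lambda_ny_n$ with $y_n\in K_n$, $\lambda_n\ge0$ and $\sum\lambda_n=1$.

Thus $y$ lies in the closure of $K=\mathrm{conv}\{y_n;\ \lambda_n>0\}$. An affine function which is nonnegative on $K$ and vanishes at $y$ vanishes on all of $K$. Hence $y$ is in the relative interior of $K$, and $y\in C$. Therefore $C=A+\mathbb Rv$, and the proof is complete.

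## §4. Proof of Theorem 1.3

The first lemma is due to Becker (see [11, Exercise 35.2]). We include a proof in the Appendix.

**Lemma 4.1.** *No Borel subset of $\mathcal T$ contains all the trees with exactly one branch and none of the trees without branches.*

Both parts of the theorem come from one construction. Let $(z_s)_{s\in I}$ be a basic sequence labelled by a countable set $I$, with closed span $G$ and coordinate functionals $z_s^*$. Assume that there is $f\in G^*$ with $f(z_s)=1$ for all $s$. Put
$$\Delta=\{x\in G;\ f(x)=1\text{ and }z_s^*(x)\ge0\text{ for all }s\}.$$
Applying $f$ to the basis expansion, we see that $\sum_sz_s^*(x)=1$ on $\Delta$.

Let $\omega(t,\theta)=(t,\theta,t^2+\theta^2)$. Each such point is an extreme point of the convex set $\Omega=\{(t,\theta,r);\ r\ge t^2+\theta^2\}$. Given a nonempty set $\Gamma\subset\Delta\times[0,1]$, we define
$$Q=\overline{\mathrm{conv}}\,\{(tx,\omega(t,\theta));\ (x,\theta)\in\Gamma,\ |t|\le1\}\subset G\times\Omega,$$
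$$Q(t,\theta)=\{y\in G;\ (y,\omega(t,\theta))\in Q\}.$$
Every $z_s^*$ and the three last coordinates are bounded on $Q$. Hence $\mathrm{ca}Q=\{0\}$.

**Lemma 4.2.** *Let $t\ne0$, $y\in Q(t,\theta)$ and $x=y/t$. Then:*

(a) *$x\in\Delta$, and $x$ is a coordinatewise limit of convex combinations of first components of points of $\Gamma$;*

(b) *if $z_s^*(x)>0$, then $\theta$ lies in the closure of*
$$\Theta_s=\{\theta';\ (x',\theta')\in\Gamma\text{ for some }x'\text{ with }z_s^*(x')>0\}.$$

**Proof.** There are finitely supported probability measures $\mu_n$ on $\Gamma\times[-1,1]$ such that
$$\int(t'x',\omega(t',\theta'))\,d\mu_n(x',\theta',t')\to(y,\omega(t,\theta)).$$
The three last coordinates give
$$\int\big((t'-t)^2+(\theta'-\theta)^2\big)\,d\mu_n\to0.\tag{4.1}$$
Since $0\le z_s^*\le1$ on $\Delta$, it follows that
$$z_s^*(y)=\lim_n\int t'z_s^*(x')\,d\mu_n=t\lim_n\int z_s^*(x')\,d\mu_n.$$
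Also $f(y)=\lim\int t'\,d\mu_n=t$. This proves (a). If $\theta$ is at positive distance from $\Theta_s$, then (4.1) gives $\mu_n\{z_s^*(x')>0\}\to0$, so that $z_s^*(x)=0$. This proves (b).

Now let $X=G\times(\mathbb R\times\mathbb R^3)^{k+1}$. We call the last $k+1$ factors *blocks*, and number them $0,\dots,k$. Let $h_i$ be the first coordinate of block $i$. For $q=(y,w)\in G\times\mathbb R^3$, let $J_i(q)\in X$ have $G$-component $y$, block $i$ equal to $(1,w)$, and all other blocks zero. We set
$$P_i=\{\lambda J_i(q);\ 0\le\lambda\le1,\ q\in Q\},\qquad C=P_0+\cdots+P_k.\tag{4.2}$$

Each pyramid $P_i$ is convex. It is also closed. Indeed, if $\lambda_nJ_i(q_n)$ converges, so does $\lambda_n$. If $\lim\lambda_n>0$, then $q_n$ converges in $Q$. If $\lim\lambda_n=0$, then $\lambda_nq_n\to0$ because $\mathrm{ca}Q=\{0\}$.

The next lemma is the key point. No assumption at all is made on the sets $B_l$.

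**Lemma 4.3.** *Let $U,W\subset[0,1]$, and let vectors $x_\theta\in G$ be given for $\theta\in U$. Assume that, whenever $0<|t|\le1$,*
$$Q(t,\theta)=\{tx_\theta\}\ \text{ for }\theta\in U,\qquad Q(t,\theta)=\emptyset\ \text{ for }\theta\in W.\tag{4.3}$$
*Let $X$ be isomorphically embedded in $E$, and suppose that $C=B_1+\cdots+B_k$ with $B_l\subset E$. Then there are an index $l$ and a continuous map $\xi:[0,1]\to E$ such that $\xi^{-1}(B_l)$ contains $U$ and is disjoint from $W$.*

**Proof.** Since $0\in C$, we may translate the sets $B_m$ by vectors of sum zero so that each of them contains $0$. Then $B_m\subset C$ for $m=1,\dots,k$. Put $\lambda_{mi}=\sup_{B_m}h_i\in[0,1]$. We have
$$\sum_{m=1}^k\lambda_{mi}=\sup_Ch_i=1\qquad(i=0,\dots,k).\tag{4.4}$$
By the pigeonhole principle there are $l$ and $i\ne j$ such that $a=\lambda_{li}>0$ and $b=\lambda_{lj}>0$. Define
$$\xi(\theta)=aJ_i(0,\omega(b,\theta))+bJ_j(0,\omega(-a,\theta)).$$

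If $\xi(\theta)\in C$, inspection of block $i$ shows that $Q(b,\theta)\neq\emptyset$. Hence $\xi(\theta)\notin B_l$ for $\theta\in W$.

Let now $\theta\in U$. The points
$$q=(bx_\theta,\omega(b,\theta)),\qquad q'=(-ax_\theta,\omega(-a,\theta))$$
belong to $Q$. So $J_i(q)+J_j(q')\in C$, and we can write
$$J_i(q)+J_j(q')=y_1+\cdots+y_k,\qquad y_m\in B_m.$$
The numbers $h_i(y_m)\le\lambda_{mi}$ add up to $1$, so (4.4) forces $h_i(y_m)=\lambda_{mi}$. In the same way $h_j(y_m)=\lambda_{mj}$. The remaining functionals among $h_0,\dots,h_k$ vanish at $y_m$, since they are nonnegative on $C$. As $y_m\in C$, we get
$$y_m=\lambda_{mi}J_i(q_m)+\lambda_{mj}J_j(q_m')\qquad\text{with }q_m,q_m'\in Q.$$

Block $i$ now shows that $\omega(b,\theta)$ is the convex combination, with weights $\lambda_{mi}$, of the $\Omega$-components of the $q_m$. This point is extreme in $\Omega$ and $\lambda_{li}>0$, so the $\Omega$-component of $q_l$ is $\omega(b,\theta)$. By (4.3), $q_l=q$. Similarly $q'_l=q'$.

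Therefore $y_l=aJ_i(q)+bJ_j(q')$. Its $G$-component is $abx_\theta-bax_\theta=0$, so $\xi(\theta)=y_l\in B_l$. Undoing the translation only adds a constant to $\xi$.

**Proof of Theorem 1.3.** In each case we start from a basic sequence in $E$, set aside its first $4(k+1)+1$ terms, and let $G$ be the closed span of the others. Using $4(k+1)$ of the terms set aside, we identify $X$ with a proper closed subspace of $E$.

**Step 1. Proof of (1).** Let $(e_n)_{n\ge1}$ be a normalized basis of $G$, given by (F1). Take
$$z_n=2^ne_n,\qquad f=\sum_n2^{-n}e_n^*,\qquad\Gamma=\{(z_n,1/n);\ n\ge1\}.$$
Here $\Theta_n=\{1/n\}$. By Lemma 4.2, for $0<|t|\le1$ we have $Q(t,1/n)=\{tz_n\}$ and $Q(t,0)=\emptyset$. So (4.3) holds with $U=\{1/n;\ n\ge1\}$ and $W=\{0\}$. No closed set contains $U$ and misses $W$. By Lemma 4.3, $C$ is not a sum of $k$ closed sets.

**Step 2. A bounded example.** Let $E$ be non reflexive. By (F2) we may take $(z_s)$ bounded, and we label it by the nonempty finite sequences $s$ of natural numbers. For $\alpha\in\mathbb N^{\mathbb N}$ put
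$$x(\alpha)=\sum_{n\ge1}2^{-n}z_{\alpha|n}\in\Delta.$$
Fix a homeomorphism $\kappa$ of $\mathcal T$ onto a subset of $[0,1]$, and let
$$\Gamma=\{(x(\alpha),\kappa(T));\ T\in\mathcal T,\ \alpha\in[T]\}.$$
Then $Q$ and the sets $P_i$ are bounded. We claim that, for $0<|t|\le1$,
$$Q(t,\kappa(T))=\emptyset\ \text{ if }[T]=\emptyset,\qquad Q(t,\kappa(T))=\{tx(\alpha)\}\ \text{ if }[T]=\{\alpha\}.\tag{4.5}$$

Let $tx\in Q(t,\kappa(T))$. Put $m(s)=2^{|s|}z_s^*(x)$ for $s\neq\emptyset$, and $m(\emptyset)=1$. The set $\Theta_s$ is contained in the compact set $\kappa(\{T';\ s\in T'\})$. So Lemma 4.2(b) shows that a nonempty $s$ with $m(s)>0$ belongs to $T$.

The inequalities
$$\sum_nm(s^\frown n)\le m(s)\tag{4.6}$$
hold when $x$ is replaced by any $x(\alpha)$. By Lemma 4.2(a) and Fatou's lemma they hold for $x$. Hence the numbers $M_n=\sum_{|s|=n}m(s)$ satisfy $1=M_0\ge M_1\ge\cdots$. On the other hand, $x\in\Delta$ gives $\sum_{n\ge1}2^{-n}M_n=1$. Thus $M_n=1$ for all $n$, and (4.6) is always an equality.

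Consequently every $s$ with $m(s)>0$ has an immediate successor with the same property, and so it extends to a branch of $T$. Taking $s=\emptyset$, we get $[T]\ne\emptyset$. If $[T]=\{\alpha\}$, then $m$ is carried by the initial segments of $\alpha$, and $M_n=1$ gives $x=x(\alpha)$. Conversely, $tx(\alpha)\in Q(t,\kappa(T))$ by definition. This proves (4.5).

Suppose that $C$ is a sum of $k$ Borel sets $B_l$. Lemma 4.3 gives a Borel set $(\xi\circ\kappa)^{-1}(B_l)$ which contains the trees with exactly one branch and no tree without branches. This contradicts Lemma 4.1.

**Step 3. Passage to unit balls.** Let $\varepsilon>0$, and let $B_E$ be the closed unit ball. Since $X$ is a proper closed subspace, there are $\varphi\in E^*$ and $p\in E$ with
$$\varphi|_X=0,\qquad\|\varphi\|<1=\varphi(p),\qquad\|p\|<1+\varepsilon.$$
With the sets $P_i$ of Step 2, choose $\rho>0$ such that $p+\rho P_i\subset(1+\varepsilon)B_E$ for all $i$. Put
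$$V_i=\overline{\mathrm{conv}}\,\big(B_E\cup(p+\rho P_i)\cup(-p-\rho P_i)\big).$$
Then $B_E\subset V_i\subset(1+\varepsilon)B_E$, and $V_i$ is the closed unit ball of an equivalent norm.

We have $\varphi=1$ on the closed convex set $p+\rho P_i$, and $\varphi\le\|\varphi\|<1$ on the two other pieces. Since all three pieces are bounded, $\max_{V_i}\varphi=1$ and $V_i\cap\{\varphi=1\}=p+\rho P_i$.

Suppose that $V=V_0+\cdots+V_k$ is a sum of Borel sets $B_1,\dots,B_k$. The numbers $c_l=\sup_{B_l}\varphi$ add up to $k+1$, so
$$(k+1)p+\rho C=V\cap\{\varphi=k+1\}=\sum_{l=1}^k\big(B_l\cap\{\varphi=c_l\}\big).$$
Then $C$ is a sum of $k$ Borel sets, contrary to Step 2. This completes the proof of Theorem 1.3.

## §5. Proof of Theorem 1.4

**Step 1. Construction of the cones.** For $n\ge1$, let $N_n$ be a finite $4^{-n}$-net in $S^{k-1}$. Take a normalized basic sequence in $E$, with closed span $G$, and label its terms
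$$w,\qquad z_{n,j}\ \ (n\ge1,\ 1\le j\le k),\qquad y_{n,v}\ \ (n\ge1,\ v\in N_n).$$
For $v\in\mathbb R^k$ and $x\in G$ put
$$Z_nv=\sum_jv_jz_{n,j},\qquad Z_n^*x=(z_{n,j}^*(x))_j\in\mathbb R^k.$$
Then $\|Z_nv\|\le k|v|$, and $|Z_n^*x|\le M\|x\|$ with $M$ independent of $n$. For $v\in N_n$ we set
$$u_{n,v}=w+2^nZ_nv+2^{-n}y_{n,v},\qquad t_{n,v}=2^ny_{n,v}^*.$$

Let $\Lambda$ be the convex cone of all $x\in G$ such that
$$t_{n,v}(x)\ge0,\qquad Z_n^*x=2^n\sum_{v'\in N_n}t_{n,v'}(x)\,v'\qquad\text{for all }n\text{ and }v\in N_n,\tag{5.1}$$
$$w^*(x)=\sum_n\sum_{v\in N_n}t_{n,v}(x).\tag{5.2}$$
Every $u_{n,v}$ belongs to $\Lambda$, whereas $w\notin\Lambda$. An element of $\Lambda$ is determined by the nonnegative numbers $t_{n,v}(x)$. It follows that
$$x_1,\dots,x_k\in\Lambda,\quad\sum_lx_l\in\mathbb R_+u_{n,v}\quad\Longrightarrow\quad x_1,\dots,x_k\in\mathbb R_+u_{n,v}.\tag{5.3}$$

Let $p_0,\dots,p_k\in S^{k-1}$ be the vertices of a regular simplex centered at the origin. There is $\gamma>0$ such that $\max_i\langle v,p_i\rangle\ge\gamma$ for all $v\in S^{k-1}$. Define
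$$K_i=\{x\in\Lambda;\ t_{n,v}(x)=0\text{ whenever }\langle v,p_i\rangle<\gamma\},\qquad C=K_0+\cdots+K_k\subset\Lambda.$$
Each $u_{n,v}$ lies in some $K_i$.

We check that $K_i$ is closed. The conditions (5.1), together with the vanishing conditions in the definition of $K_i$, define a closed cone. On this cone
$$\gamma\,2^n\sum_{v\in N_n}t_{n,v}(x)\le\langle Z_n^*x,p_i\rangle\le M\|x\|.$$
So the series in (5.2) converges uniformly on its bounded subsets, and (5.2) defines a closed subset of it.

**Step 2. Covering the generators.** Suppose that $\delta_C=\Phi_1\Box\cdots\Box\Phi_k$ with $\Phi_l$ proper, l.s.c. and convex. This includes the case where $C$ is a sum of $k$ closed convex sets.

Since $0\in C=\sum D(\Phi_l)$, after translations of sum zero we have $0\in D(\Phi_l)\subset C$ for all $l$. The origin has only the trivial decomposition in $\Lambda$, so $\sum\Phi_l(0)=0$. Subtracting constants, we may assume that $\Phi_l(0)=0$ for all $l$. Then $\Phi_l\ge\delta_C\ge0$, and $B_l=\{\Phi_l=0\}$ is a closed convex subset of $C$ containing $0$.

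Let $u=u_{n,v}$. By (5.3),
$$0=\delta_C(ku)=\inf\Big\{\sum_l\Phi_l(r_lu);\ r_l\ge0,\ \sum_lr_l=k\Big\}.$$
The infimum is attained, by compactness. At a minimizer we have $r_lu\in B_l$ for all $l$, and $r_l\ge1$ for some $l$. Thus *every $u_{n,v}$ belongs to one of $B_1,\dots,B_k$.*

**Step 3. Conclusion.** Fix $n$. Let $F_l$ be the set of points of $S^{k-1}$ at distance at most $4^{-n}$ from some $v\in N_n$ with $u_{n,v}\in B_l$. These $k$ closed sets cover $S^{k-1}$. By (F3) there are $l$ and $v,v'\in N_n$ such that
$$u_{n,v},\,u_{n,v'}\in B_l,\qquad|v+v'|\le2\cdot4^{-n}.$$
The midpoint of these two vectors belongs to $B_l$, and
$$\Big\|\frac{u_{n,v}+u_{n,v'}}2-w\Big\|\le2^{n-1}k|v+v'|+2^{-n}\le(k+1)2^{-n}.$$
As $n$ is arbitrary, $w$ belongs to the closed set $B_1\cup\cdots\cup B_k\subset\Lambda$. This contradiction proves Theorem 1.4.

## §6. Some Applications

The theorems above give the following characterizations. All functions in the statement are proper, l.s.c. and convex.

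**Corollary 6.1.** (1) *For each $k\ge2$, the following are equivalent:*

- *$\dim E<\infty$;*
- *every sum of $k+1$ closed convex sets is a sum of $k$ closed convex sets;*
- *every infimal convolution of $k+1$ functions is an infimal convolution of $k$ functions.*

(2) *For each $k\ge1$, the following are equivalent:*

- *$E$ is reflexive;*
- *every sum of $k+1$ bounded closed convex sets is a sum of $k$ such sets;*
- *every set $D(\Phi_0)+\cdots+D(\Phi_k)$ is a sum of $k$ effective domains.*

**Proof.** Part (1) follows from Theorems 1.2 and 1.4.

If $E$ is reflexive, a finite sum of bounded closed convex sets is weakly compact. Put $\Psi_i=\max(\Phi_i,\|\cdot\|)$. The sets $\{(x_i);\ \sum\Psi_i(x_i)\le r\}$ are weakly compact, so $\Psi_0\Box\cdots\Box\Psi_k$ is proper and l.s.c. Its domain is $\sum D(\Phi_i)$. Thus one summand suffices in both statements.

If $E$ is not reflexive, both statements fail by Theorem 1.3(2), because effective domains are $F_\sigma$ sets.

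In particular, the set $D(\Phi)-D(\Psi)$ of the Attouch–Brezis condition is itself an effective domain in a reflexive space. In a non reflexive space, each additional domain produces new sets.

We finally turn to linear subspaces, for which the answer depends on the space.

**Theorem 6.1.** *Assume that $E$ contains a closed subspace $Y$ with $\dim Y^{**}/Y=1$, such as James' space* [9]. *Then for every $k\ge1$ there are $k+1$ closed subspaces of $E$ whose sum is not a sum of $k$ closed subspaces.*

**Proof.** Write $d(Z)=\dim Z^{**}/Z$. For a closed subspace $Z_0$ of $Z$ one has $d(Z)=d(Z_0)+d(Z/Z_0)$ (see [3]).

Apply (F2) in $Y$, and split the basic sequence into $k+2$ subsequences $(z_n)$ and $(y_{i,n})$, $0\le i\le k$. The closed span $M$ of $(z_n)$ is not reflexive, because a weak cluster point of $(z_n)$ would have zero coordinates and $f=1$. So $d(M)=1$.

Choose $\varepsilon_n>0$ so small that the operators
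$$S_ix=\sum_n\varepsilon_nz_n^*(x)\,y_{i,n}\qquad(x\in M)$$
have norm at most $1/2$. Then the subspaces $M_i=\{x+S_ix;\ x\in M\}$ are closed. Their sum $R$ is the range of the operator
$$S:M^{k+1}\to Y,\qquad S(x_0,\dots,x_k)=\sum_i(x_i+S_ix_i).$$
Applying the functionals $y_{i,n}^*$, we see that $S$ is injective.

Suppose that $R=L_1+\cdots+L_k$ with closed subspaces $L_l$, which necessarily lie in $Y$. The map $(a_l)\mapsto S^{-1}(\sum a_l)$ from $L_1\times\cdots\times L_k$ onto $M^{k+1}$ has closed graph. So $M^{k+1}$ is isomorphic to a quotient of this product, and
$$k+1=d(M^{k+1})\le\sum_ld(L_l)\le k,$$
which is absurd.

**Remark 6.1.** For comparison we recall why two subspaces suffice in a Hilbert space. Let $R=M_1+\cdots+M_k$, where $M_1$ has the largest Hilbert dimension. We may assume this dimension to be infinite. Let $P$ be the orthogonal projection onto $M_1^\perp$, and let $J$ be a linear isometry of $M_1\oplus\cdots\oplus M_k$ into $M_1$. Then
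$$L=\Big\{Jx+P\sum_lx_l;\ x=(x_l)\in M_1\oplus\cdots\oplus M_k\Big\}$$
is a closed subspace, and $R=M_1+L$.

## Appendix

**Proof of Lemma 4.1.** Suppose that $S\subset\mathcal T$ is such a Borel set, of additive class $\eta<\omega_1$. Choose a Borel set $A\subset2^{\mathbb N}$ which is not of additive class $\eta$ [11, Theorem 22.4]. There are a closed set $F\subset\mathbb N^{\mathbb N}$ and a continuous bijection $g:F\to A$ [11, Theorem 13.7]. For $a\in2^{\mathbb N}$ put
$$T_a=\{\alpha|n;\ n\ge0,\ \alpha\in F,\ g(\alpha)|n=a|n\}.$$
This is a tree. Whether $s\in T_a$ depends only on the first $|s|$ terms of $a$, so the map $a\mapsto T_a$ is continuous.

Since $F$ is closed and $g$ is continuous, $[T_a]=g^{-1}(a)$. Thus $T_a$ has exactly one branch if $a\in A$, and no branch otherwise. Hence $A=\{a;\ T_a\in S\}$ is of additive class $\eta$, a contradiction.
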